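# Sharp infeasibility bounds for a safeguarded exponential augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the safeguarded augmented Lagrangian method with the exponential-cubic penalty function on infeasible problems over a compact set, with subproblems solved globally up to bounded errors. Gonçalves, Melo and Prudente proved that a limit point minimizes the largest constraint violation, provided that the multipliers of the constraints it violates do not vanish. We determine what remains true without this proviso. Let $\gamma$ be the growth factor of the penalty parameter and $B$ the largest slack of a constraint. For convex problems with $m\ge3$ constraints, every limit point exceeds the least violation by at most $B/(\gamma-1)$, and the best limit point by at most $B(1-\gamma^{3-m})/(\gamma-1)$. Both bounds are attained by $C^\infty$ convex problems, and for $m\ge4$ all limit points can be global maximizers of the violation. The excess is zero for convex problems definable in an o-minimal structure, such as semialgebraic ones. For nonconvex polynomial problems, it can be arbitrarily large with $\gamma$ fixed and $B$ bounded.

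## 1 Introduction

When a nonlinear program has no feasible point, an augmented Lagrangian method is expected to approach points that are as nearly feasible as possible. This is well understood for the quadratic penalty function. With safeguarded multipliers and global subproblem solutions, the limit points minimize the Euclidean norm of the violation [4]. For convex problems, results of the same kind hold without safeguards [2,6,7].

Gonçalves, Melo and Prudente [9] studied this question for the penalty functions of Kort and Bertsekas [3,11]. For a power penalty of order $\alpha$, they showed that the limit points minimize the $\alpha$-norm of the violation. For the twice continuously differentiable exponential-cubic penalty, they obtained the maximum norm, but only under an extra hypothesis. The multiplier of each constraint violated at the limit point must not tend to zero along the corresponding subsequence [9, Corollary 4]. They noted that the usual multiplier update satisfies this hypothesis if $\|x^{k+1}-x^k\|\to0$ [9, Remark 3]. Both conditions concern the generated sequence rather than the data. To our knowledge, it has not been decided whether such a condition is needed.

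In this paper, we show that the hypothesis cannot be dropped, and we compute the worst-case loss without it. Call the *excess* of a point the amount by which its largest violation exceeds the least possible one. With $B$ and $\gamma$ as in the abstract, our results are as follows.

| Class of infeasible problems | Largest possible excess of a limit point |
|---|---|
| Convex and definable in an o-minimal structure | $0$ |
| Convex, $m\le2$ | $0$ |
| Convex, $m\ge3$ | $B/(\gamma-1)$, attained with $C^\infty$ data |
| Polynomial, one variable, $m=4$ | unbounded, with $\gamma$ fixed and $B$ bounded |

For convex problems with $m\ge3$, we also find the largest possible excess of the *best* limit point, namely $B(1-\gamma^{3-m})/(\gamma-1)$. Thus, already with four smooth convex constraints, every limit point can be worse than optimal by an arbitrarily large factor. By [4], the corresponding factor for the quadratic penalty is at most $\sqrt m$. On the positive side, we show that a weighted average of the iterates has no asymptotic excess on convex problems.

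We use several ideas from earlier work. The weighted average is that of Tseng and Bertsekas [13], who treated feasible problems without safeguards. Convergence of exponential penalty paths was studied in [1], and o-minimality was used for central paths in [10]. Our convex examples are inspired by the oscillating central paths of [5,8]. Oscillation alone causes no excess, since the limit points have least violation whenever the multipliers are fixed and positive. The excess comes from the interaction of the oscillation with the multiplier update.

Section 2 states the method and proves two basic lemmas. Section 3 contains the upper bounds, and Sect. 4 the examples. Section 5 gives our conclusions.

**Notation** We write $y_+$ for the componentwise positive part of $y$, and $\mathbf 1$ for the vector of ones. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ unless another variable is indicated. The implied constants and rates may depend on the problem and on the generated sequence.

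## 2 Exponential Lagrangian function

We consider the problem

$$
\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\Omega, \tag{1}
$$

with $\Omega\subset\mathbb R^n$ nonempty and compact, and $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ continuous. Define

$$
v(x)=\|g(x)_+\|_\infty,\qquad v^*=\min_{x\in\Omega} v(x),\qquad B=\max_{x\in\Omega}\|(-g(x))_+\|_\infty . \tag{2}
$$

**Throughout the paper, problem (1) is infeasible**, that is, $v^*>0$. In particular, $v=\max_i g_i$ on $\Omega$. With $\xi(s)=\frac13(s_+)^3$, the penalty function and the augmented Lagrangian are

$$
W(s,t)=t(e^s-1)+\xi(s),\qquad L(x,\lambda,\rho)=f(x)+\frac1\rho\sum_{i=1}^mW(\rho g_i(x),\lambda_i). \tag{3}
$$

The following method is Algorithm 1 of [9], with the penalty function (9) and the multiplier update (14) of that paper.

**Algorithm 1** The parameters are $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, $\Lambda>0$, $\lambda^1\in[0,\Lambda]^m$ and a bounded sequence $\varepsilon_k\ge0$. For $k=1,2,\dots$, perform the following steps.

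*Step 1.* Choose $x^k\in\Omega$ with $L(x^k,\lambda^k,\rho_k)\le\min_{x\in\Omega}L(x,\lambda^k,\rho_k)+\varepsilon_k$.

*Step 2.* Put $\sigma_i^k=W_s'(\rho_kg_i(x^k),\lambda_i^k)-\lambda_i^k$. Take $\rho_{k+1}=\rho_k$ if $k=1$ or

$$
\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty, \tag{4}
$$

and $\rho_{k+1}=\gamma\rho_k$ otherwise.

*Step 3.* For $i=1,\dots,m$, put

$$
\lambda_i^{k+1}=\min\big\{\Lambda,\ \lambda_i^ke^{\rho_kg_i(x^k)}+(\rho_kg_i(x^k)_+)^2\big\}. \tag{5}
$$

A *run* is any sequence generated in this way. Let $F_k(x)=\sum_i\lambda_i^ke^{\rho_kg_i(x)}$. Since $f$ and $g$ are bounded on $\Omega$, Step 1 gives a constant $C$ such that

$$
F_k(x^k)\le F_k(z)+C\rho_k^3\qquad\text{for all }z\in\Omega\text{ and all }k. \tag{6}
$$

A small multiplier acts as a relaxation of its constraint. To make this precise, define

$$
u_i^k=\frac1{\rho_k}\ln\frac{\Lambda}{\lambda_i^k}\in[0,\infty],\qquad \ell_k(x)=\max_i\,\big(g_i(x)-u_i^k\big).
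$$

The $i$-th term of $F_k(x)$ is then $\Lambda e^{\rho_k(g_i(x)-u_i^k)}$.

**Lemma 1** *Every run has the following properties.*

*(i)* $\rho_k\to\infty$.

*(ii)* $\ell_k(x^k)\le(\min_\Omega\ell_k)_++o(1)$. *In particular,* $g_i(x^k)\le v^*+u_i^k+o(1)$ *for all $i$.*

*(iii)* $u_i^{k+1}\le\dfrac{\rho_k}{\rho_{k+1}}\big(u_i^k-g_i(x^k)\big)_+$, *with equality if* $g_i(x^k)\le0$.

*(iv) For each $\delta>0$ and all large $k$, the inequality $g_i(x^k)\ge\delta$ implies $u_i^{k+1}=0$.*

*(v) If $\liminf_k\ell_k(x^k)>0$, then $\ln\|\sigma^k\|_\infty=\rho_k(\ell_k(x^k)+o(1))$.*

*Proof* At each iteration, some index satisfies $g_i(x^k)\ge v^*$, so $\|\sigma^k\|_\infty\ge(\rho_1v^*)^2$. Hence (4) fails infinitely often, which proves (i). For $z\in\Omega$, inequality (6) yields

$$
\Lambda e^{\rho_k\ell_k(x^k)}\le(m\Lambda+C\rho_k^3)\,e^{\rho_k\ell_k(z)_+}.
$$

Taking logarithms and noting that $\ell_k\le v$, we obtain (ii). Item (iii) follows by taking logarithms in (5). Item (iv) holds as soon as $(\rho_k\delta)^2\ge\Lambda$. Finally, (v) follows from $\sigma_i^k=\Lambda e^{\rho_k(g_i(x^k)-u_i^k)}+O(\rho_k^2)$. $\square$

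Let $\chi_i^k=1$ if $\lambda_i^k<\Lambda$, and $\chi_i^k=0$ otherwise. We call $i$ *saturated* if $\chi_i^k=0$ for all large $k$, and denote the set of saturated indices by $J$. Also let $V_i^k=\rho_ku_i^k$ if $\lambda_i^k>0$, and $V_i^k=0$ otherwise.

By (5), there are two possibilities for each $i$. Either $\lambda_i^k>0$ for all large $k$, or $\lambda_i^k=0$ and $g_i(x^k)\le0$ for all $k$. In both cases, for all large $k$,

$$
\begin{aligned}
\chi_i^{k+1}=1&\ \Longrightarrow\ V_i^{k+1}-V_i^k\le-\rho_kg_i(x^k),\\
\chi_i^{k+1}=0&\ \Longrightarrow\ V_i^{k+1}=0\ \text{ and }\ \lambda_i^k>0 .
\end{aligned} \tag{7}
$$

The next lemma identifies saturated indices.

**Lemma 2** *Let $a>0$, let $y\in\mathbb R^m_+$ satisfy $\sum_iy_i=1$, and let $I=\{i:y_i>0\}$. Suppose that*

$$
\langle y,g(x^k)\rangle\ge a-o(1)\qquad\text{and}\qquad g_i(x^k)\le a+u_i^k+o(1)\quad\text{for } i\in I.
$$

*Then $I\subset J$, and $g_i(x^k)\to a$ for every $i\in I$.*

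*Proof* By (7) and the second hypothesis, every $i\in I$ satisfies

$$
V_i^{k+1}-V_i^k\le\rho_k\big(a(1-\chi_i^{k+1})-g_i(x^k)+o(1)\big). \tag{8}
$$

Let $\Phi_k=\langle y,V^k\rangle\ge0$. Combining (8) with the first hypothesis, we get

$$
\Phi_{k+1}\le\Phi_k-\rho_k\big(a\langle y,\chi^{k+1}\rangle-o(1)\big).
$$

If $\langle y,\chi^{k+1}\rangle=0$, then $\Phi_{k+1}=0$. Otherwise $\langle y,\chi^{k+1}\rangle\ge\min_{i\in I}y_i$, and so $\Phi_{k+1}\le\Phi_k-1$ when $k$ is large. The latter can therefore happen only finitely often, which means that $I\subset J$.

It follows that $g_i(x^k)\le a+o(1)$ for $i\in I$. The first hypothesis then forces $g_i(x^k)\to a$. $\square$

## 3 Upper bounds

In this section, we bound the violation at the limit points for convex problems. The first two results do not require convexity of $f$.

**Theorem 3** *Assume that $\Omega$ and $g_1,\dots,g_m$ are convex. Then, in every run, $\rho_{k+1}=\gamma\rho_k$ for all large $k$. If $m\le2$, then $v(x^k)\to v^*$. If $m\ge3$, then*

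$$
\limsup_{k\to\infty}v(x^k)\le v^*+\frac{B}{\gamma-1} \tag{9}
$$

*and*

$$
\liminf_{k\to\infty}v(x^k)\le v^*+B\,\frac{1-\gamma^{3-m}}{\gamma-1}. \tag{10}
$$

*Proof* By the minimax theorem, there is $y\ge0$ with $\sum_iy_i=1$ and $\langle y,g(x)\rangle\ge v^*$ on $\Omega$. By Lemma 1(ii), Lemma 2 applies with $a=v^*$. Thus each $i$ with $y_i>0$ is saturated and satisfies $g_i(x^k)\to v^*$. Together with Lemma 1(ii), this gives $\ell_k(x^k)\to v^*$.

By Lemma 1(v), test (4) therefore fails whenever $k$ is large and $\rho_k=\gamma\rho_{k-1}$. Since $\rho_k\to\infty$, the penalty parameter increases at every large iteration. Hence, by Lemma 1(iii),

$$
u_i^{k+1}\le(u_i^k+B)/\gamma\qquad\text{for all large }k. \tag{11}
$$

For each $i$, either $g_i(x^k)\le0$ for all $k$, or $u_i^k$ is eventually finite. In the second case, (11) gives $\limsup_ku_i^k\le B/(\gamma-1)$. Now (9) follows from Lemma 1(ii). For the remaining assertions, we distinguish two cases.

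*Case 1* ($|J|=1$). We show that $v(x^k)\to v^*$. This is clear for $m=1$, so let $m\ge2$ and, say, $J=\{1\}$. Then $y=(1,0,\dots,0)$, so $g_1\ge v^*$ on $\Omega$ and $g_1(x^k)\to v^*$. The set $X=\{x\in\Omega:g_1(x)=v^*\}$ is compact and convex, and it contains all limit points. Let $a=\min_{x\in X}\max_{i\ge2}g_i(x)$, attained at $z\in X$.

Compare $x^k$ with $z$ in Step 1. The first penalty term is at least as large at $x^k$ as at $z$, so

$$
\sum_{i\ge2}\Big[\lambda_i^ke^{\rho_kg_i(x^k)}+\xi(\rho_kg_i(x^k))\Big]\le m\big(\Lambda e^{\rho_ka}+\xi(\rho_ka)\big)+O(\rho_k). \tag{12}
$$

Suppose that $a>0$. Then (12) gives $g_i(x^k)\le a+u_i^k+o(1)$ for $i\ge2$. The minimax theorem on $X$ provides $y'\ge0$ with $y'_1=0$, $\sum_iy_i'=1$ and $\langle y',g\rangle\ge a$ on $X$. Hence $\langle y',g(x^k)\rangle\ge a-o(1)$, and Lemma 2 produces a second saturated index, a contradiction.

Thus $a\le0$, and the right-hand side of (12) is $O(\rho_k)$. The cubic terms then force $g_i(x^k)_+\to0$ for $i\ge2$. Therefore $v(x^k)\to v^*$.

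*Case 2* ($|J|\ge2$). By Lemma 1(ii), $g_i(x^k)\le v^*+o(1)$ for $i\in J$. This settles the case $m=2$. For $m\ge3$, we may assume that $\liminf_kv(x^k)>v^*$.

Choose $i_k$ with $g_{i_k}(x^k)=v(x^k)$. For large $k$ we have $i_k\notin J$, so $i_k$ takes at most $m-2$ values. Any $m-1$ consecutive large iterations therefore include two, $k<l$, with $i_k=i_l=:i$. By Lemma 1(iv), $u_i^{k+1}=0$. Since $l-k-1\le m-3$, inequality (11) gives

$$
u_i^l\le B\sum_{j=1}^{m-3}\gamma^{-j}=B\,\frac{1-\gamma^{3-m}}{\gamma-1}.
$$

Applying Lemma 1(ii) at these iterations $l$ proves (10). $\square$

The excess can be removed by averaging.

**Proposition 4** *Assume that $\Omega$ and $g_1,\dots,g_m$ are convex, and let $\bar x^k=\sum_{l\le k}\rho_lx^l\big/\sum_{l\le k}\rho_l$. Then $v(\bar x^k)\to v^*$ in every run.*

*Proof* By (7) and Lemma 1(ii), inequality (8) holds for every $i$ with $a=v^*$. Hence

$$
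\rho_kg_i(x^k)\le\rho_k(v^*+o(1))+V_i^k-V_i^{k+1}.
$$

We sum these inequalities and divide by $\sum_{l\le k}\rho_l$. Since $V_i^{k+1}\ge0$ and $g_i$ is convex, we obtain $g_i(\bar x^k)\le v^*+o(1)$. As $\bar x^k\in\Omega$, the result follows. $\square$

Next, we show that no averaging is needed for convex problems definable in an o-minimal expansion of the real field [14]. This class includes all semialgebraic convex problems, and all convex problems on a box whose functions are analytic near the box. We use three known facts.

- **(O1)** An o-minimal expansion of the real field remains o-minimal when the exponential function is added [12].
- **(O2)** A definable family of nonempty sets has a definable selection [14, Chap. 6].
- **(O3)** A definable real function on $(0,\infty)$ is monotone and of constant sign for large arguments [14, Chap. 3].

**Theorem 5** *Assume that $\Omega$ and the restrictions of $f,g_1,\dots,g_m$ to $\Omega$ are convex and definable in a common o-minimal expansion of the real field. Then, in every run, $g(x^k)_+$ converges and $v(x^k)\to v^*$. The limit of $g(x^k)_+$ depends only on the problem and on $\Lambda$.*

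*Proof* By (O1) and (O2), there is a definable path $z(\rho)$ of minimizers of $L(\cdot,\Lambda\mathbf 1,\rho)$ on $\Omega$. By (O3), the limit $w=\lim_{\rho\to\infty}g(z(\rho))$ exists. We shall prove that $g(x^k)_+\to w_+$.

Let $r_i(\rho)=\rho g_i(z(\rho))$. At iteration $k$, abbreviate $z=z(\rho_k)$, $r_i=r_i(\rho_k)$ and $s_i=\rho_kg_i(x^k)$. For $0<\vartheta\le1$, compare $z$ with $z+\vartheta(x^k-z)$. By convexity of the data and monotonicity of $W(\cdot,\Lambda)$,

$$
0\le\vartheta\rho_k\big(f(x^k)-f(z)\big)+\sum_i\big[W(r_i+\vartheta(s_i-r_i),\Lambda)-W(r_i,\Lambda)\big].
$$

Dividing by $\vartheta$ and letting $\vartheta\downarrow0$, we get

$$
0\le\rho_k\big(f(x^k)-f(z)\big)+\sum_i\big(\Lambda e^{r_i}+\xi'(r_i)\big)(s_i-r_i).
$$

Subtract this from $\rho_k[L(x^k,\lambda^k,\rho_k)-L(z,\lambda^k,\rho_k)]\le\rho_k\varepsilon_k$, and use

$$
\xi(s)-\xi(r)-\xi'(r)(s-r)\ \ge\ \tfrac13(s_+-r_+)^2(s_++2r_+)\ \ge\ \tfrac13|s_+-r_+|^3 .
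$$

The result is

$$
\Lambda\sum_iA_i^k+\frac{\rho_k^3}{3}\big\|g(x^k)_+-g(z)_+\big\|_\infty^3\le\rho_k\varepsilon_k, \tag{13}
$$

where $A_i^k=(\lambda_i^k/\Lambda)(e^{s_i}-e^{r_i})-e^{r_i}(s_i-r_i)$.

We need two lower bounds on $A_i^k$. Since $0\le\lambda_i^k\le\Lambda$,

$$
A_i^k\ge e^{r_i}(r_i-1-s_i). \tag{14}
$$

If $\lambda_i^k>0$, the inequality $e^p\ge1+p$ also gives

$$
A_i^k\ge e^{r_i}\big(e^{s_i-r_i-V_i^k}-1-(s_i-r_i)\big)\ge-e^{r_i}V_i^k. \tag{15}
$$

In particular, $A_i^k\ge0$ for $i\in J$ and large $k$. Now combine (7) with (14) when $\chi_i^{k+1}=1$, and with (15) when $\chi_i^{k+1}=0$. For all $i$ and large $k$, this gives

$$
A_i^k\ge e^{r_i}\big[V_i^{k+1}-V_i^k+\chi_i^{k+1}(r_i-1)\big]. \tag{16}
$$

We claim that

$$
e^{r_i(\rho)}\le\rho^{3/2}\qquad\text{for all }i\notin J\text{ and all large }\rho. \tag{17}
$$

Suppose not. By (O3), there is $j\notin J$ such that, for all large $\rho$, we have $e^{r_j(\rho)}>\rho^{3/2}$ and $r_j(\rho)\ge r_i(\rho)$ for every $i\notin J$. Define

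$$
y_i(\rho)=e^{r_i(\rho)-r_j(\rho)}\quad(i\notin J),\qquad\Psi_k=\sum_{i\notin J}y_i(\rho_k)V_i^k .
$$

By (13), $\sum_{i\notin J}A_i^k\le\rho_k\varepsilon_k/\Lambda$ for large $k$. Insert (16), using $e^{r_i}(r_i-1)\ge-1$ for $i\ne j$ and $r_j\ge2$. After division by $e^{r_j}$, we obtain

$$
\sum_{i\notin J}y_i(\rho_k)V_i^{k+1}\le\Psi_k-\chi_j^{k+1}+O(\rho_k^{-1/2}). \tag{18}
$$

To account for the change of weights, let

$$
P_k=\prod_{l<k}\ \prod_{i\notin J}\max\Big\{1,\frac{y_i(\rho_{l+1})}{y_i(\rho_l)}\Big\}.
$$

Each $y_i$ is eventually monotone, by (O3), and eventually at most $1$. So its factors either are eventually equal to $1$ or telescope to a bounded product. Hence $1\le P_k\le P$ for some constant $P$, and (18) gives

$$
\frac{\Psi_{k+1}}{P_{k+1}}\le\frac{\Psi_k}{P_k}-\frac{\chi_j^{k+1}}{P}+O(\rho_k^{-1/2}).
$$

By Theorem 3, $\sum_k\rho_k^{-1/2}<\infty$. Since $\Psi_k\ge0$, it follows that $\sum_k\chi_j^k<\infty$, that is, $j\in J$. This contradiction proves (17).

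We have $r_i,s_i=O(\rho_k)$, so (14) and (17) give $A_i^k\ge-O(\rho_k^{5/2})$ for $i\notin J$. Then (13) yields

$$
\|g(x^k)_+-g(z(\rho_k))_+\|_\infty=O(\rho_k^{-1/6}).
$$

Thus $g(x^k)_+\to w_+$. If $w_i>0$, then $i\in J$ by Lemma 1(iv), and so $w_i\le v^*$ by Lemma 1(ii). Therefore $v(x^k)\to v^*$. $\square$

**Remark 1** The proofs of Lemma 1(i) and (ii) use only $\lambda^k\in[0,\Lambda]^m$. Hence any modification of Step 3 that also ensures $\ln(\Lambda/\lambda_i^k)=o(\rho_k)$ gives $v(x^k)\to v^*$, even without convexity. A fixed positive lower safeguard is one such modification, in agreement with [9, Remark 3].

## 4 Worst-case examples

In this section, we show that (9) and (10) cannot be improved and that convexity cannot be omitted. The objective $f$ is an arbitrary continuous function in all the examples. We begin with a simple instance of the mechanism.

**Example 1** Let $M>1$, $\Omega=[-1,1]$, and

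$$
g_1(x)=1-\tfrac12x^2,\qquad g_2(x)=M\big((\gamma+1)x-\gamma\big),\qquad g_3(x)=g_2(-x).
$$

Here $\frac12\le v^*\le v(0)=1$ and $\max_\Omega v=v(\pm1)=M$. At every point, one of $g_2,g_3$ is at most $-\gamma M$. By Lemma 1(iii), one of $u_2^k,u_3^k$ is therefore at least $M$ for each $k\ge2$. Hence $\ell_k\le\frac12$ at one of the endpoints.

Since $u_1^k=0$ for large $k$, Lemma 1(ii) gives $g_1(x^k)\le\frac12+o(1)$. Thus $|x^k|\to1$, and every limit point *maximizes* the violation.

### 4.1 Smooth convex problems

Fix $m\ge3$, $d=m-2$, and numbers $B>0$ and $M>a>0$. The variables are $(x,t)\in\mathbb R^d\times\mathbb R$. With $0<t_0\le a/4$, we take

$$
\begin{gathered}
\Omega=[-B,M]^d\times[0,t_0],\\
g_i=x_i\quad(1\le i\le d),\qquad g_{m-1}=a+t+h(x,t),\qquad g_m=a-2t .
\end{gathered} \tag{19}
$$

The last two constraints will hold $t$ near $c/\rho_k$, where $c=\frac13\ln2$ is the unique minimizer of $e^s+e^{-2s}$. The function $h$ will push $x$ in a direction that depends on the size of $t$.

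To define $h$, take sign vectors $\omega^j\in\{-1,1\}^d$ and a strictly increasing sequence $T_j$. We require $c_1j\le T_j\le c_2j^{3/2}$ for large $j$, with constants $c_1,c_2>0$. Put

$$
\theta_j=ce^{-T_j},\qquad\delta_j=e^{-j^2},\qquad b^j=\frac{\delta_{j+1}}{\delta_j}\,\omega^{j+1}-\omega^j,\qquad R=1+2d\max\{B,M\}.
$$

Choose $j_0$ with $R\theta_{j_0}\le\frac12$. Let $\phi\ge0$ be a convex $C^\infty$ function with $\phi(s)=0$ for $s\le-1$ and $\phi(s)=s$ for $s\ge1$. For instance, convolve $s_+$ with an even mollifier. Define

$$
h(x,t)=\sum_{j\ge j_0}\delta_j\,\phi\Big(\frac{t-\theta_j}{\theta_j^2}+\langle b^j,x\rangle\Big).
$$

Every derivative of $\phi$ of positive order is bounded, and $\sum_j\delta_j\theta_j^{-r}<\infty$ for all $r$. So the series and all its derivatives converge uniformly on bounded sets. Hence $h$ is nonnegative, convex and $C^\infty$ on $\mathbb R^{d+1}$.

Let $x\in[-B,M]^d$, so that $|\langle b^j,x\rangle|\le R-1$. The $j$-th term of $h$ vanishes if $t\le\theta_j(1-R\theta_j)$, and it is affine if $t\ge\theta_j(1+R\theta_j)$. In particular, $h(x,t)=0$ for $t\le0$, and hence $h(x,t)=O(t^2)$ uniformly in $x$ as $t\downarrow0$. It follows that problem (19) has $v^*=a$, and that its constant $B$ in (2) is the prescribed one.

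Moreover, $\sum_{l\ge j}\delta_lb^l=-\delta_j\omega^j$. Thus, for $j>j_0$,

$$
h(x,t)=h(0,t)-\delta_j\langle\omega^j,x\rangle\qquad\text{if}\quad\theta_j(1+R\theta_j)\le t\le\theta_{j-1}(1-R\theta_{j-1}). \tag{20}
$$

The next lemma shows that the signs $\omega^j$ steer the iterates $(x^k,t^k)$.

**Lemma 6** *Consider any run on (19). Let $\eta>0$, and let $K$ be an infinite set of iterations. Suppose that each $k\in K$ satisfies $T_{j-1}+\eta\le\ln\rho_k\le T_j-\eta$ for some $j=j(k)$. Then, along $K$ and for $1\le i\le d$,*

$$
\begin{aligned}
x_i^k&=-B+o(1)&&\text{if }\omega_i^{j(k)}=-1,\\
x_i^k&\ge\min\{M,\,a+u_i^k\}-o(1)&&\text{if }\omega_i^{j(k)}=1 .
\end{aligned}
$$

*Proof* The last two constraint functions are at least $a/2$ on $\Omega$, so their indices are saturated. Apply (6) with $z=(0,c/\rho_k)$ and divide by $\Lambda e^{\rho_ka}$. Since $h\ge0$ and $\rho_kh(0,c/\rho_k)\to0$,

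$$
e^{\rho_kt^k}+e^{-2\rho_kt^k}\le e^c+e^{-2c}+o(1).
$$

Therefore $\rho_kt^k\to c$. Consequently, (20) applies with $t=t^k$ and $j=j(k)$ for all large $k\in K$. Also $j(k)=O(\ln\rho_k)$, so $\delta_{j(k)}=e^{-o(\rho_k)}$.

Fix $\zeta>0$. Suppose that replacing $x_i^k$ by $x_i^k+\zeta\omega_i^{j(k)}$ keeps the point in $\Omega$. Only the terms $i$ and $m-1$ of $F_k$ change. By (20), term $m-1$ decreases by at least

$$
\Lambda e^{\rho_ka}\big(1-e^{-\rho_k\delta_{j(k)}\zeta}\big)=e^{\rho_k(a-o(1))}. \tag{21}
$$

If $\omega_i^{j(k)}=-1$ and $x_i^k\ge-B+\zeta$, the replacement is allowed and term $i$ does not increase. If $\omega_i^{j(k)}=1$ and $x_i^k\le\min\{M,a+u_i^k\}-2\zeta$, the replacement is allowed and the new value of term $i$ is at most $\Lambda e^{\rho_k(a-\zeta)}$. In either case, (21) contradicts (6) for large $k\in K$. Since $\zeta$ is arbitrary, the lemma follows. $\square$

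**Theorem 7** *Let $a,B>0$. In each of the following cases, there is a problem with the stated property that has $v^*=a$ and largest slack $B$. Its set $\Omega$ is a box in $\mathbb R^{m-1}$, and it has $m-1$ affine constraints and one convex $C^\infty$ constraint.*

*(a) Given $m\ge3$ and $\gamma_0>1$, every run with $\gamma\ge\gamma_0$, whatever the other parameters, satisfies*

$$
\limsup_{k\to\infty}v(x^k,t^k)=v^*+\frac B{\gamma-1}.
$$

*(b) Given $m\ge4$, $\gamma>1$ and $\rho_1>0$, every run with these values of $\gamma$ and $\rho_1$, whatever the other parameters, satisfies*

$$
\lim_{k\to\infty}v(x^k,t^k)=v^*+B\,\frac{1-\gamma^{3-m}}{\gamma-1}=\max_\Omega v .
$$

*Proof* We use (19). By Theorem 3, $\rho_{k+1}=\gamma\rho_k$ for large $k$. For each fixed $N$, the equality case of Lemma 1(iii) therefore gives

$$
x_i^{k-N},\dots,x_i^{k-1}=-B+o(1)\quad\Longrightarrow\quad u_i^k\ge B\,\frac{1-\gamma^{-N}}{\gamma-1}-o(1). \tag{22}
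$$

(a) Take $M=a+B/(\gamma_0-1)$, $T_j=j^{3/2}$ and $\omega^j=(-1)^{j+1}\mathbf 1$. All the numbers $\ln\rho_k$ lie in $\Gamma=\ln\rho_1+\mathbb Z\ln\gamma$.

We first show that $\operatorname{dist}(T_{2l},\Gamma)$ does not tend to zero as $l\to\infty$. If it did, the distance from $\Delta_l=T_{2l+2}-T_{2l}$ to $\mathbb Z\ln\gamma$ would tend to zero. Since $\Delta_{l+1}-\Delta_l\to0$, the multiple of $\ln\gamma$ nearest to $\Delta_l$ would be eventually constant. This contradicts $\Delta_l\to\infty$.

Hence there are $\eta>0$ and infinitely many even $j$ with $\operatorname{dist}(T_j,\Gamma)\ge\eta$. For such $j$, let $k$ be the first iteration with $\ln\rho_k>T_j$. Fix $N$. Since $T_j-T_{j-1}\to\infty$, for large $j$ Lemma 6 applies to the iterations $k-N,\dots,k-1$ with sign $-1$, and to iteration $k$ with sign $+1$. By (22),

$$
x_1^k\ge a+B\,\frac{1-\gamma^{-N}}{\gamma-1}-o(1)
$$

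along these iterations $k$. As $N$ is arbitrary, equality holds in (9).

(b) Take

$$
M=a+B\,\frac{1-\gamma^{3-m}}{\gamma-1},\qquad T_j=\ln\rho_1+\big(j+\tfrac12\big)\ln\gamma .
$$

Let $\omega_i^j=1$ if $i\equiv j\pmod d$, and $\omega_i^j=-1$ otherwise. Choose $t_0$ so small that $g_{m-1}\le M$ on $\Omega$. Then $\max_\Omega v=M$.

Lemma 6 applies to all large iterations, with $\eta=\frac12\ln\gamma$ and $j(k+1)=j(k)+1$. At each of them, some coordinate $i$ has sign $+1$ after having had sign $-1$ during the previous $m-3$ iterations. By (22), $u_i^k\ge M-a-o(1)$. Lemma 6 then gives $x_i^k\ge M-o(1)$, so $v(x^k,t^k)\to M$. $\square$

**Remark 2** For $m=3$, inequality (10) says that $\liminf_kv(x^k)=v^*$. So, for convex problems, three is the least number of constraints for which some limit point can have positive excess. Four is the least number for which all of them can. Since $a$ and $B$ are independent, the ratio $\lim_kv(x^k,t^k)/v^*$ in part (b) can be arbitrarily large.

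### 4.2 Nonconvex polynomial problems

The proof of (9) shows that test (4) eventually always fails. Without convexity, the test can succeed during long stretches that recur indefinitely. During such a stretch, the relaxation $u_i^k$ of a slack constraint accumulates without being divided by $\gamma$.

**Theorem 8** *Let $\gamma>1$. For every integer $N\ge2$, there is a problem with four polynomial constraints on an interval $\Omega$ such that*

$$
\tfrac12\le v^*\le1,\qquad B\le\frac{3\gamma^2}{\gamma-1}+1,
$$

*and every run with this $\gamma$ satisfies $\limsup_kv(x^k)\ge N-1$.*

*Proof* Define

$$
q=2+\frac3{\gamma-1},\qquad b=\gamma(q+1)=\frac{3\gamma^2}{\gamma-1},\qquad\epsilon=\frac1{20\gamma(N+1)^2}.
$$

For $1\le j\le N+1$, let $q_j=q+j/(N+1)$ and $a_j=10(N+2-j)\epsilon$. Note that $(q+1)/\gamma=q-2$ and $\gamma a_1=1/(2N+2)$. Assign a vector $G^j\in\mathbb R^4$ to each *node* $j=0,\dots,N+1$ as follows.

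| Node $j$ | $G^j_1$ | $G^j_2$ | $G^j_3$ | $G^j_4$ |
|---|---|---|---|---|
| $0$ | $1$ | $1$ | $-b$ | $-b$ |
| $1$ | $a_1$ | $-q_2$ | $q_1$ | $-b$ |
| even, $2\le j\le N$ | $-q_{j+1}$ | $q_j$ | $a_j$ | $-b$ |
| odd, $3\le j\le N$ | $q_j$ | $-q_{j+1}$ | $a_j$ | $-b$ |
| $N+1$ | $a_{N+1}$ | $a_{N+1}$ | $a_{N+1}$ | $N$ |

Let $\Omega=[0,N+1]$, and let $p:\mathbb R\to\mathbb R^4$ be a polynomial map with $p(j)=G^j$. Take disjoint open neighborhoods $U_j$ of the nodes on which $\|p-G^j\|_\infty\le\epsilon$. Put

$$
g(x)=p(x)+\pi(x)\mathbf 1,\qquad\pi(x)=H\prod_{j=0}^{N+1}(x-j)^2 .
$$

Choose $H>0$ so large that, on $\Omega\setminus\bigcup_jU_j$, each $g_i$ exceeds all entries of the table by at least $1$. Then $1-\epsilon\le v^*\le1$ and $B\le b+\epsilon$. In the rest of the proof, $k$ is always large.

At every point of $\Omega$, at least two of $g_1,g_2,g_3$ are at least $9\epsilon$. By Lemma 1(iv),

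$$
\text{at least two of }u_1^k,\ u_2^k,\ u_3^k\text{ are zero.} \tag{23}
$$

Hence $\ell_k\ge9\epsilon$ on $\Omega$. So Lemma 1(v) applies, and Lemma 1(ii) gives $\ell_k(x^k)\le\min_\Omega\ell_k+\epsilon$. It follows that $x^k\in U_{j_k}$ for some node $j_k$. Since $\ell_k(x^k)\ge\ell_k(j_k)-\epsilon+\pi(x^k)$, we obtain $\pi(x^k)\le2\epsilon$ and

$$
\|g(x^k)-G^{j_k}\|_\infty\le3\epsilon,\qquad\ell_k(j_k)\le\min_{0\le l\le N+1}\ell_k(l)+2\epsilon . \tag{24}
$$

It suffices to prove that $j_k=N+1$ infinitely often. Suppose instead that $j_k\le N$ for all large $k$.

By (23), $\ell_k(0)=1$. If $j_k=j\ge1$, then $\ell_k(j)\le1+2\epsilon<q_j$. So $u^k$ is positive in the coordinate where $G^j$ has the entry $q_j$. By (23), it is zero in the coordinate $i\in\{1,2\}$ where $G^j$ has the entry $-q_{j+1}$. Lemma 1(iii) and (iv) now give

$$
\Big|u_i^{k+1}-\frac{\rho_k}{\rho_{k+1}}\,q_{j+1}\Big|\le3\epsilon,\qquad u_{i'}^{k+1}=0\quad\text{for }i'\in\{1,2,3\}\setminus\{i\}. \tag{25}
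$$

We derive three transition rules.

*(T1) If $j_k\ge1$ and $\rho_{k+1}=\gamma\rho_k$, then $j_{k+1}=0$.*

Indeed, by (25), the first three coordinates of $u^{k+1}$ are at most $q-2+3\epsilon$. Hence $\ell_{k+1}(l)\ge2-3\epsilon$ for $1\le l\le N$, and (24) excludes these nodes.

*(T2) If $j_k=0$, then $j_{k+1}=1$, $\ell_{k+1}(1)=a_1$ and $\rho_{k+2}=\rho_{k+1}$.*

Indeed, $u_1^{k+1}=u_2^{k+1}=0$ and $u_3^{k+1}\ge(b-3\epsilon)/\gamma>q_1$. Thus $\ell_{k+1}(1)=a_1$, whereas $\ell_{k+1}(l)\ge1$ for the other nodes $l\le N$. So $j_{k+1}=1$. Since $\gamma(a_1+3\epsilon)<1-3\epsilon$, Lemma 1(v) shows that (4) holds at iteration $k+1$.

*(T3) If $1\le j_k=j<N$, $\ell_k(j)=a_j$ and $\rho_{k+1}=\rho_k$, then $j_{k+1}=j+1$, $\ell_{k+1}(j+1)=a_{j+1}$ and $\rho_{k+2}=\rho_{k+1}$.*

To see this, apply (25). A node $l\le N$ has $\ell_{k+1}(l)\ge1$ unless $l\ge2$ and $l\equiv j+1\pmod2$. For the latter nodes,

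$$
\ell_{k+1}(l)=\max\{a_l,\ q_l-u_i^{k+1}\}.
$$

This value equals $a_l$ if $l\le j+1$. If $l>j+1$, it is at least $2/(N+1)-3\epsilon>a_1$. Since consecutive $a_l$ differ by $10\epsilon$, (24) forces $j_{k+1}=j+1$. Moreover,

$$
\ell_{k+1}(x^{k+1})\le a_{j+1}+3\epsilon=a_j-7\epsilon\le\ell_k(x^k)-4\epsilon .
$$

By Lemma 1(v), test (4) holds at iteration $k+1$.

The penalty parameter increases infinitely often, so (T1) gives $j_k=0$ for infinitely many $k$. For such a $k$, rules (T2) and (T3) give $j_{k+l}=l$ for $1\le l\le N$, and $\rho_{k+1}=\dots=\rho_{k+N+1}$. By Lemma 1(iii),

$$
u_4^{k+N+1}\ge N(b-3\epsilon)>N .
$$

Hence $\ell_{k+N+1}(N+1)=a_{N+1}$. On the other hand, (23) gives $\ell_{k+N+1}(l)\ge a_N=a_{N+1}+10\epsilon$ for all $l\le N$. By (24), $j_{k+N+1}=N+1$, a contradiction. $\square$

## 5 Conclusions

We determined how far the least-violation property in [9, Corollary 4] extends when its hypothesis on the multipliers is removed and the usual safeguarded update is kept. The property holds for definable convex problems and for convex problems with at most two constraints. For convex problems with $m\ge3$, it must be replaced by (9) and (10), and $C^\infty$ examples attain both bounds. For nonconvex polynomial problems, the excess can be arbitrarily large although $B$ stays bounded and $\gamma$ is fixed.

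In each example, the multiplier of a slack constraint becomes exponentially small, so that a later subproblem can violate that constraint heavily. Averaging the iterates removes the excess for convex constraints, and a positive lower safeguard removes it in general. All these results are asymptotic, and they concern the penalty function (3) with subproblems solved globally up to bounded errors.

## References

1. Alvarez, F.: Absolute minimizer in convex programming by exponential penalty. J. Convex Anal. **7**(1), 197–202 (2000)
2. Andrews, R., Carpentier, J., Taylor, A.: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025)
3. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
4. Birgin, E.G., Martínez, J.M., Prudente, L.F.: Augmented Lagrangians with possible infeasibility and finite termination for global nonlinear programming. J. Glob. Optim. **58**(2), 207–242 (2014)
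5. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
6. Chiche, A., Gilbert, J.C.: How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal. **23**(2), 425–459 (2016)
7. Dai, Y.-H., Zhang, L.: The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. Math. Program. **200**, 633–667 (2023)
8. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
9. Gonçalves, M.L.N., Melo, J.G., Prudente, L.F.: Augmented Lagrangian methods for nonlinear programming with possible infeasibility. J. Glob. Optim. **63**, 297–318 (2015)
10. Graña Drummond, L.M., Peterzil, Y.: The central path in smooth convex semidefinite programs. Optimization **51**(2), 207–233 (2002)
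11. Kort, B., Bertsekas, D.P.: Combined primal-dual and penalty methods for convex programming. SIAM J. Control Optim. **14**(2), 268–294 (1976)
12. Speissegger, P.: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. **508**, 189–211 (1999)
13. Tseng, P., Bertsekas, D.P.: On the convergence of the exponential multiplier method for convex programming. Math. Program. **60**, 1–19 (1993)
14. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
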